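\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ave}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\begin{document}

\title{Asymptotically Optimal Best Arm Identification under a Known Margin\\
by Lotka--Volterra Competition in a Shrinking Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Competition for a conserved resource can pick out the best of $N$ arms in a
multi-armed bandit problem. We ask whether it can do so as efficiently as an
unrestricted statistical procedure. We assume that one arm is better than every
other at each play, in a sense specified by a known compact set $\C$ of pairs
of reward distributions. Otherwise, the distributions may change arbitrarily in
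response to past plays. We prove that, as $N\to\infty$ and $T/N\to\infty$, the
smallest worst-case error probability after $T$ plays is
$\exp[-(D+o(1))T/N]$, where $D$ is the least Kullback--Leibler divergence among
mixtures of pairs in $\C$. Every exponent below $D$ is attained by the
Lotka--Volterra rule of Niiyama \textit{et al.}, equipped with a fixed fitness
function, an unbiased correction for nearly extinct arms, and a step size that
is essentially the inverse of the remaining time. For small mean differences
and for rare rewards, the rule attains the limiting minimax error probability
itself. The step has to grow: on stationary two-level problems with a bounded
log-likelihood ratio, nonincreasing steps need order $N\log N$ plays for the
best arm to take over.
\end{abstract}

\maketitle

\section{Introduction}

Physical and biological systems whose components compete for a conserved
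quantity have been proposed as devices for making decisions. A well-known
example is the amoeba-inspired tug-of-war model \cite{Kim}. The usual benchmark
is the multi-armed bandit (MAB) problem, in which the best of $N$ arms must be
found from noisy rewards. Such devices are attractive because their dynamics
are simple. It is less clear how many trials this simplicity costs, compared
with a procedure that may store and process all of its data.

Niiyama \textit{et al.}\ \cite{Niiyama} studied a rule in which the selection
probability of the played arm grows in proportion to its reward and to a step
size $b$, at the expense of the other arms. They identified its averaged
dynamics with a competitive Lotka--Volterra (LV) equation and obtained from it
an identification time of order $b^{-1}\log N$. They left open how $b$ should
be chosen for this description to be valid. For binary rewards the rule is the
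linear reward--inaction scheme, whose fluctuations can drive the best arm to
extinction \cite{Norman}. The established remedy is a small or decreasing step
\cite{LPT,OR}.

Meanwhile, much is known about unrestricted procedures. For stationary rewards
in $[0,1]$, order $N\epsilon^{-2}\log(1/\delta)$ plays are necessary and
sufficient to find an arm within $\epsilon$ of the best with error probability
$\delta$ \cite{EMM,MT}. Hassidim, Kupfer, and Singer \cite{HKS} obtained the
asymptotic constant $1/2$ when $\delta\ge1/N$ and the constant $2$ otherwise,
with a lower bound of $1/2$ for elimination algorithms. A greedy procedure also
achieves linear scaling in $N$ \cite{LFH}. For two fixed, known distributions,
the Kullback--Leibler (KL) divergence is known to govern sequential search for
rare components \cite{MN}. For changing rewards, the guarantees of
Refs.~\cite{AFM,ABGMV} carry an additional logarithmic factor and do not have
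sharp constants.

In this study, we show that competition loses nothing to first order when there
are many arms. We assume that one arm is superior to all others at every play
by a known margin. This is more than is assumed in
Refs.~\cite{EMM,HKS,AFM,ABGMV}. In exchange, the margin can be any compact
relation between distributions, and the distributions may react to the player.
We determine the optimal many-arm error exponent of every such problem and show
that LV competition comes arbitrarily close to it. The step size that does so
is a \textit{countdown}, $b\propto1/(T-t)$, which corresponds to a population
that shrinks linearly with the number of plays $t$. We also show, on stationary
two-level problems, that nonincreasing steps delay the takeover of the best arm
by a factor of order $\log N$. To our knowledge, the general exponent and the
optimality of competition are both new.

Several ingredients are borrowed. Exponential test functions for absorption
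probabilities were used by Norman \cite{Norman}. Fixation in a population of
changing size is a classical subject in genetics \cite{OW}, and linear
reduction of the population is a known heuristic in evolutionary computation
\cite{TF}. The functional $J$ below is a standard variational form of the KL
divergence \cite{NWJ}. Least favorable pairs go back to Huber \cite{Huber}, and
Ref.~\cite{BHLP} uses them to test between two separate convex classes against
an adaptive opponent. Here the two distributions vary jointly, so that no
fixed threshold need separate good rewards from bad ones. Our bound for
unrestricted procedures is a standard change of measure \cite{KCG}.

\section{Model}

Consider $N\ge2$ arms, played at times $t=0,\dots,T-1$, with rewards in a
closed set $X\subset\mathbb{R}$. A \textit{margin class} $\C$ is a nonempty set
of pairs $(f,f^*)$ of probability distributions on $X$ that is compact under
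weak convergence. We read $(f,f^*)\in\C$ as ``$f^*$ is better than $f$,'' and
write $\ave{\cdot}_f$ for an average under $f$. The basic example is
$X=[0,1]$ with
\begin{equation}
\C_\epsilon=\{(f,f^*):\ave{x}_{f^*}\ge\ave{x}_f+\epsilon\}.
\end{equation}
Other examples are a mean difference of at least $\epsilon$ between normal
distributions of a given variance with means in $[0,1]$, or between arbitrary
distributions with $\ave{x^2}\le1$.

An \textit{environment} fixes an unknown best arm $i^*$. Before each play, it
chooses reward distributions $f_1,\dots,f_N$ such that
\begin{equation}
(f_j,f_{i^*})\in\C\qquad\text{for all }j\ne i^*.
\label{eq:env}
\end{equation}
This choice may depend on the entire past and on private randomness. Only the
player's random draw of the current arm is hidden from it. A \textit{method}
knows $\C$, $N$, and $T$, sees only the rewards of the arms it plays, and names
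one arm after $T$ plays. We denote by $e^*(N,T)$ the infimum, over all
randomized methods, of the worst-case probability of naming a wrong arm.

The answer will be expressed through
\begin{equation}
D=\min_{\pi}\ \KL\left(\int f\,d\pi\ \Big\|\ \int f^*\,d\pi\right),
\label{eq:D}
\end{equation}
where $\pi$ ranges over probability measures on $\C$. The minimum exists
because these measures form a compact set and $\KL$ is lower semicontinuous.

The competitive rule uses a bounded measurable \textit{fitness function}
$\varphi$ on $X$. Put
\begin{equation}
B=\sup|\varphi|,\qquad A=\max\{0,-\inf\varphi\},
\end{equation}
and let the step sizes satisfy $0\le b_t\le1/(3B)$. Starting from
$P_i(0)=1/N$, the rule repeats three steps.

\noindent\textbf{(i) Selection}: Draw an arm $I$ with probabilities $P_i(t)$.

\noindent\textbf{(ii) Play}: Receive a reward $x$ from arm $I$.

\noindent\textbf{(iii) Competition}: For every arm $i$, set
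\begin{equation}
P_i(t+1)=P_i+b_t\Big(z_i-P_i\sum_jz_j\Big),\qquad
z_i=\varphi(x)\one_{I=i}+a_i(\one_{I=i}-P_i),
\label{eq:rule}
\end{equation}
where $P_i=P_i(t)$, and $a_i=A$ if $P_i<Ab_t$ and $a_i=0$ otherwise.

\noindent At the end, the rule names an arm with the largest $P_i(T)$.

When all $a_i$ vanish, the played arm gains $b_t\varphi(x)(1-P_I)$ and each
other arm loses $b_t\varphi(x)P_i$. This is the rule of Ref.~\cite{Niiyama}
applied to the reward $\varphi(x)$, and it is always the case if
$\varphi\ge0$. If $\varphi$ takes negative values, a nearly extinct arm could
be pushed below zero. Reference~\cite{Niiyama} truncates such an arm at zero.
We use the terms $a_i$ instead, because they have mean zero.

The \textit{countdown} with rate $\kappa>0$ is the schedule
\begin{equation}
b_t=\frac1{S_{t+1}},\qquad S_t=\kappa\left(T-t+\frac{T\log N}{N}\right).
\label{eq:count}
\end{equation}
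If $S_tP_i(t)$ is regarded as the population of species $i$, the total
population $S_t$ loses the same amount $\kappa$ at every play.

\section{Results and Discussions}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every margin class $\C$,
\begin{equation}
-\frac NT\log e^*(N,T)\longrightarrow D
\label{eq:main}
\end{equation}
as $N\to\infty$ and $T/N\to\infty$, at any relative speed. Moreover, for every
$0<D'<D$ there are a bounded continuous $\varphi$ and a rate $\kappa$,
depending only on $\C$ and $D'$, with the following property. Once $N$ and
$T/N$ are large enough, the rule (\ref{eq:rule}) with the countdown
(\ref{eq:count}) has error probability at most $\exp(-D'T/N)$ in every
environment.
\end{theorem}

For $\C_\epsilon$, rounding a reward randomly to $0$ or $1$ preserves its mean
and cannot increase the divergence. Hence $D$ is the least divergence between
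two Bernoulli distributions whose means differ by $\epsilon$. Random selection
is indispensable in this example. If $\epsilon\le1/2$ and the method is
deterministic, the environment can make every played arm a fair coin, whichever
arm is best.

The next three subsections prove Theorem~\ref{thm:main}. We then treat fixed
error probabilities and the necessity of the countdown.

\subsection{Lotka--Volterra Drift and Its Fluctuations}

We measure the quality of a fitness function by
\begin{equation}
J_\varphi(f,f^*)=1-\ave{e^{-\varphi}}_{f^*}-\ave{\varphi}_f,
\label{eq:J}
\end{equation}
and call $R>0$ a \textit{guaranteed rate} of $\varphi$ if $J_\varphi\ge R$ on
$\C$. Since $1-e^{-\varphi}\le\varphi$, we then have
\begin{equation}
R\le\ave{\varphi}_{f^*}-\ave{\varphi}_f\le2B\qquad\text{on }\C.
\label{eq:gap}
\end{equation}
The strength of the noise enters through
\begin{equation}
\sigma^2=A^2+\sup_f\ave{\varphi^2}_f,\qquad V=1+2e^{3B}\sigma^2/R,
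\end{equation}
where the supremum is over all distributions occurring in a pair of $\C$.

Let $\E_t$ be the expectation given everything before the draw at play $t$,
including the distributions chosen for that play. From now on
$P(t)=P_{i^*}(t)$, and we write its increment as $b_t\xi$, where
$\xi=z_{i^*}-P\sum_jz_j$.

\begin{lemma}\label{lem:step}
The update (\ref{eq:rule}) produces a probability vector, and for any reward
distributions,
\begin{equation}
\E_tP_i(t+1)-P_i=b_tP_i\Big(m_i-\sum_jm_jP_j\Big),\qquad
m_i=\ave{\varphi}_{f_i}.
\label{eq:LV}
\end{equation}
If Eq.~(\ref{eq:env}) holds and $R$ is a guaranteed rate, then
\begin{equation}
|\xi|\le2B,\qquad\E_t\xi^2\le2\sigma^2,\qquad\E_t\xi\ge RP(1-P).
\label{eq:mom}
\end{equation}
If in addition $P\ge Ab_t$, then
\begin{equation}
\E_te^{-u\xi}\le1-uRP(1-VP)\qquad(0\le u\le1).
\label{eq:exp}
\end{equation}
\end{lemma}

The derivation is given in Appendix~\ref{app:step}. Equation~(\ref{eq:LV}) is
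the competitive LV equation of Ref.~\cite{Niiyama}, here as an exact
conditional identity. Equation~(\ref{eq:exp}) contains what that equation
omits, namely the risk of losing the best arm while it is rare. Because the arm
is drawn at random, this risk is governed by $J_\varphi$, which is affine in
the \textit{pair} $(f,f^*)$. This will allow one fitness function to serve all
environments.

\subsection{Survival and Takeover of the Best Arm}

Let $R$ be a guaranteed rate, fix $0<\gamma<1/4$, and put
\begin{equation}
\theta=\gamma/V,\qquad g=(1-\gamma)R.
\end{equation}
We first treat any population that does not shrink too quickly.

\begin{lemma}\label{lem:general}
Let $b_t=1/S_{t+1}$, where the $S_t$ are deterministic,
$0\le S_t-S_{t+1}\le g$, and $S_T\ge3B$. Define $\lambda_0=S_0$ and
$\lambda_{t+1}=\lambda_t/(1+gb_t)$. In every environment,
\begin{equation}
\Pr[P(T)<1-\theta]\le
\exp\left(2A+e^{5/\theta}\lambda_T-\frac{S_0}N\right)
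+2\exp\left(-\frac{\theta^2}{64\sigma^2\sum_{t<T}b_t^2+16B/S_T}\right).
\label{eq:general}
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:gap}), $Rb_t\le2/3$. If $R\sum_{t<T}b_t<4/\theta$, then
$S_0\le e^{4/\theta}\lambda_T$ and the bound is trivial. Otherwise, let $T_1$
be the largest index with
\begin{equation}
R\sum_{t=T_1}^{T-1}b_t\ge4/\theta.
\label{eq:T1}
\end{equation}
By maximality the left side is at most $5/\theta$, so
$\lambda_{T_1}\le e^{5/\theta}\lambda_T$.

\textit{Survival.} We have $S_t/S_{t+1}\le1+gb_t\le2$, and hence
$\lambda_t\le S_t$ by induction. Thus $u=\lambda_{t+1}b_t\le1$. Whenever
$Ab_t\le P(t)<\theta$, Eq.~(\ref{eq:exp}) gives
\begin{equation}
\E_te^{-\lambda_{t+1}P(t+1)}\le e^{-\lambda_{t+1}P(t)}e^{-ugP(t)}
=e^{-\lambda_tP(t)}.
\end{equation}
Let $\tau$ be the first time at which $P(t)\ge\theta$, or $P(t)<Ab_t$, or
$t=T_1$. Optional stopping yields
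$\E e^{-\lambda_\tau P(\tau)}\le e^{-S_0/N}$. If $P(\tau)<\theta$, then either
$\lambda_\tau P(\tau)\le AS_\tau/S_{\tau+1}\le2A$ or
$\lambda_\tau P(\tau)\le\lambda_{T_1}$. By Markov's inequality,
$\Pr[P(\tau)<\theta]$ is at most the first term of Eq.~(\ref{eq:general}).

\textit{Takeover.} Let $M_t$ be the martingale with $M_0=0$ and increments
$b_t(\xi-\E_t\xi)$. Freedman's inequality \cite{Freedman} states that a
martingale started at zero, with increments bounded by $c$ and total
conditional variance at most $v$, satisfies
\begin{equation}
\Pr\Big[\max_t|M_t|\ge y\Big]\le2\exp\left(-\frac{y^2}{2v+2cy}\right).
\end{equation}
By Eq.~(\ref{eq:mom}), we may take $c=4B/S_T$ and $v=2\sigma^2\sum b_t^2$.
With $y=\theta/4$, the right side is at most the second term of
Eq.~(\ref{eq:general}).

Suppose now that $P(\tau)\ge\theta$ and $\max_t|M_t|<\theta/4$. For all
$s\le t$,
\begin{equation}
P(t)\ge P(s)-\frac\theta2+R\sum_{k=s}^{t-1}b_kP(k)[1-P(k)].
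\label{eq:path}
\end{equation}
In particular, $P(k)\ge\theta/2$ for $k\ge T_1$. If $P(T)<1-\theta$, then
Eq.~(\ref{eq:path}) also gives $P(k)<1-\theta/2$ for all $k$. Hence
$P(k)[1-P(k)]\ge\theta/4$ for $k\ge T_1$. Equations~(\ref{eq:T1}) and
(\ref{eq:path}), with $s=T_1$, then give $P(T)\ge1$, a contradiction.
\end{proof}

The leading exponent $S_0/N$ depends only on the initial population. A large
population is needed while the best arm is rare, but it slows the competition
afterwards. The countdown reduces it at nearly the largest speed that
Lemma~\ref{lem:general} permits.

\begin{theorem}\label{thm:count}
Let $R$ be a guaranteed rate of $\varphi$, let $0<\gamma<1/4$, and use the
countdown with $\kappa=(1-2\gamma)R$. There is an $N_0$, depending only on
$\gamma$ and on upper bounds for $B$ and $V$, such that the following holds for
all $N\ge N_0$ and all $T$ with $RT/N\ge\gamma$. The steps satisfy
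$b_t\le1/(3B)$, and in every environment,
\begin{equation}
\Pr[P_{i^*}(T)<1-\gamma]\le\exp\left[2A-(1-4\gamma)\frac{RT}N\right].
\label{eq:upper}
\end{equation}
\end{theorem}

\begin{proof}
Put $L=RT/N$. Then $S_0/N\ge(1-2\gamma)L$ and
\begin{equation}
\tfrac12L\log N\le S_T\le L\log N,\qquad S_T/S_0\le(\log N)/N.
\end{equation}
Thus $S_T\ge3B$ for large $N$. Since $\kappa\le g$, Lemma~\ref{lem:general}
applies.

For the first term of Eq.~(\ref{eq:general}), let $y=\kappa b_t\le1$. Because
$(1+\gamma)\kappa\le g$,
\begin{equation}
(S_t/S_{t+1})^{1+\gamma/2}\le(1+y)(1+\gamma y/2)\le1+(1+\gamma)y\le1+gb_t.
\end{equation}
Multiplying over $t$, we obtain
\begin{equation}
\lambda_T\le S_T(S_T/S_0)^{\gamma/2}\le
L\log N\left(\frac{\log N}N\right)^{\gamma/2}.
\end{equation}
For large $N$ this gives $e^{5/\theta}\lambda_T\le\gamma L$. The first term is
therefore at most $\exp[2A-(1-3\gamma)L]$.

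For the second term, we use
$\sum b_t^2\le S_T^{-2}+(\kappa S_T)^{-1}\le2/(\kappa S_T)$ and
$\sigma^2/\kappa\le V$. They show that it is at most
\begin{equation}
2\exp\left(-\frac{\theta^2L\log N}{256V+32B}\right).
\end{equation}
For large $N$ this is at most $\gamma^2e^{-L}$, uniformly in $L\ge\gamma$.
Adding the two terms and using $1+\gamma^2\le e^{\gamma L}$ and
$\theta\le\gamma$ proves Eq.~(\ref{eq:upper}).
\end{proof}

\subsection{Comparison with the Information Limit}

We now optimize the fitness function. Maximizing over an additive constant
gives
\begin{equation}
\max_{c\in\mathbb{R}}J_{\varphi+c}(f,f^*)
=-\ave{\varphi}_f-\log\ave{e^{-\varphi}}_{f^*}.
\label{eq:shift}
\end{equation}
By the Donsker--Varadhan formula \cite{DE}, the supremum of the right side over
bounded continuous $\varphi$, or over bounded measurable $\varphi$, is the KL
divergence. For either choice, therefore,
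\begin{equation}
\sup_\varphi J_\varphi(f,f^*)=\KL(f\|f^*).
\label{eq:DV}
\end{equation}

\begin{lemma}\label{lem:minimax}
The supremum of $\min_{\C}J_\varphi$ over bounded continuous $\varphi$ equals
$D$.
\end{lemma}

\begin{proof}
Since $J_\varphi$ is affine in the pair,
\begin{equation}
F(\pi,\varphi):=\int J_\varphi\,d\pi
=J_\varphi\left(\int f\,d\pi,\int f^*\,d\pi\right).
\end{equation}
This function is affine and continuous in $\pi$, which ranges over a compact
convex set. It is concave in $\varphi$ and continuous in the uniform norm.
Under these conditions, Sion's minimax theorem \cite{Sion} gives
$\sup_\varphi\min_\pi F=\min_\pi\sup_\varphi F$. The left side is the stated
supremum, and the right side is $D$ by Eq.~(\ref{eq:DV}).
\end{proof}

The same number limits every method. Let
$h(q)=-q\log q-(1-q)\log(1-q)$.

\begin{lemma}\label{lem:lower}
For $N\ge4$ and $D<\infty$,
\begin{equation}
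-\log e^*(N,T)\le\frac{1}{1-N^{-1/2}}
\left[\frac{DT}{N-\sqrt N}+h(N^{-1/2})\right].
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi$ attain Eq.~(\ref{eq:D}), and let $(\bar f,\bar f^*)$ be the averaged
pair. Consider the environment that privately draws $(f,f^*)$ from $\pi$,
independently at each play, and assigns $f^*$ to arm $i$ and $f$ to the others.
To the player, arm $i$ has the fixed distribution $\bar f^*$ and the others
have $\bar f$. Fix a method. Let $Q_i$ be the law of its plays, rewards, and
answer in this environment, and let $e_i$ be its error probability.

Let $Q$ be the corresponding law when all arms have distribution $\bar f$.
Under $Q$, let $n_i$ be the expected number of plays of arm $i$, and $q_i$ the
probability that arm $i$ is named. At least $N-\sqrt N$ arms have
$q_i\le N^{-1/2}$, and one of them has $n_i\le T/(N-\sqrt N)$. For this arm,
the chain rule and the data-processing inequality give
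\begin{equation}
n_iD=\KL(Q\|Q_i)\ge(1-q_i)\log\frac{1-q_i}{e_i}+q_i\log\frac{q_i}{1-e_i}
\ge(1-q_i)\log\frac1{e_i}-h(q_i).
\end{equation}
The claim follows because $h$ is increasing on $[0,1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $0<D'<D$, choose $R\in(D',D)$ and $\gamma>0$ with $(1-4\gamma)R>D'$. By
Lemma~\ref{lem:minimax}, some bounded continuous $\varphi$ has guaranteed rate
$R$. Theorem~\ref{thm:count} then bounds the error by $\exp(-D'T/N)$ once $N$
and $T/N$ are large. Hence the lower limit of the left side of
Eq.~(\ref{eq:main}) is at least $D$, a statement that is trivial when $D=0$.
If $D<\infty$, its upper limit is at most $D$ by Lemma~\ref{lem:lower}.
\end{proof}

When $\C$ is convex, the averaged pair belongs to $\C$, and the environment in
Lemma~\ref{lem:lower} can be taken to be stationary. In that case, arbitrary
change of the rewards costs nothing in the exponent.

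\subsection{Exact Error Probability for Weak Signals}

The factor $e^{2A}$ in Eq.~(\ref{eq:upper}) tends to one when a single play can
do little harm. The competition is then optimal at every fixed confidence
level.

\begin{corollary}\label{cor}
Let $N\to\infty$ and $L\in(0,\infty)$, in either of the following settings.

\noindent(a) The class is $\C_\epsilon$, with $\epsilon\to0$ and
$2\epsilon^2T/N\to L$. Take $\varphi(x)=4\epsilon(x-\frac12)$.

\noindent(b) Rewards are binary. The best arm pays with probability $\nu$, and
every other arm with probability at most $\rho\nu$. Here $\rho\in(0,1)$ is
fixed, $\nu\to0$, and $\nu(1-\rho+\rho\log\rho)T/N\to L$. Take
$\varphi(x)=x\log(1/\rho)$.

\noindent Then $e^*(N,T)\to e^{-L}$. The worst-case error of the countdown rule
of Theorem~\ref{thm:count}, with $R$ as below and $\gamma\to0$ sufficiently
slowly, has the same limit.
\end{corollary}

\begin{proof}
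In (a), $A=B=2\epsilon$ and $\sigma^2\le8\epsilon^2$. The inequality
$e^{-y}-1+y\le e^{|y|}y^2/2$ shows that $R=2\epsilon^2(2-e^{2\epsilon})$ is a
guaranteed rate for small $\epsilon$. The Bernoulli pair with means $1/2$ and
$1/2+\epsilon$ gives $D\le-\frac12\log(1-4\epsilon^2)$.

In (b), $A=0$, $B=\log(1/\rho)$, and $\sigma^2=\nu B^2$. Substitution in
Eq.~(\ref{eq:J}) gives the guaranteed rate $R=\nu(1-\rho+\rho\log\rho)$. The
Bernoulli pair with means $\rho\nu$ and $\nu$ gives $D\le R+O(\nu^2)$.

In both cases $A\to0$, $D\le(1+o(1))R$, and $B$ and $V$ remain bounded.
Theorem~\ref{thm:count} and Lemma~\ref{lem:lower} give the result.
\end{proof}

To leading order, the prescription in (a) is to apply the competition to the
centered reward $x-\frac12$ with step $2/[\epsilon(T-t)]$. It reaches error
probability $\delta$ in $(1+o(1))N\log(1/\delta)/(2\epsilon^2)$ plays. In (b)
there is no correction term, so the rule of Ref.~\cite{Niiyama} becomes optimal
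through a change of the step size alone.

\subsection{Necessity of Increasing Steps}

Finally, we show that the schedule cannot be replaced by a conventional one.
Consider a stationary environment in which the best arm has distribution $f^*$
and all others have $f\ne f^*$. Assume that these distributions are equivalent
and that $\log(df^*/df)$ is bounded, and put $D=\KL(f\|f^*)$. We say that
\textit{takeover fails} if $P_{i^*}(T)\le1/2$. As in Ref.~\cite{Niiyama}, this
criterion concerns the selection probability of the best arm. It is stricter
than asking only that this probability be the largest.

\begin{theorem}\label{thm:nec}
In this environment, the following hold for the rule (\ref{eq:rule}) as
$N\to\infty$.

\noindent(a) Choose $s>1$ such that $f_s=sf-(s-1)f^*$ is a probability
distribution, and put $K=\KL(f_s\|f^*)/(s-1)$. Let $T\le cN\log N$ for a fixed
$c>0$. For any bounded fitness functions and any nonincreasing steps, which may
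depend on the past,
\begin{equation}
\liminf\Pr[\text{takeover fails}]\ge e^{-Kc}.
\end{equation}

\noindent(b) Let $\varphi=\log(df^*/df)$ and $T/N\to\infty$. Suppose that a
sequence of deterministic schedules fails with probability at most
$\exp[-(D-o(1))T/N]$. Then, for every $\eta>0$, all but $o(T)$ of the steps
satisfy
\begin{equation}
|D(T-t)b_t-1|\le\eta.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:nec}. By (a), with nonincreasing steps
and $T=o(N\log N)$, takeover fails with probability tending to one. By (b), the
countdown is essentially the only optimal deterministic schedule for the
likelihood-ratio fitness.

The order $N\log N$ is attained by a constant step. Fix $L>0$ and a fitness
function with a guaranteed rate. For $\C_\epsilon$, the linear function
$\varphi=\epsilon x$ will do, with $R=\epsilon^2/2$ and $A=0$. In
Lemma~\ref{lem:general}, take $S_t=LN$ and $T=\lceil2LN(\log N)/g\rceil$. Then
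$\lambda_T\to0$ and $\sum b_t^2\to0$, so takeover fails with probability at
most $e^{2A-L}+o(1)$. The estimate $b^{-1}\log N$ of Ref.~\cite{Niiyama} is
thus realized with $b$ of order $1/N$. It does not yield a number of plays that
is logarithmic in $N$.

\section{Summary}

We have determined the optimal error exponent for finding, among many arms, one
that is superior at every play by a known margin while the rewards otherwise
vary arbitrarily. For every compact margin class, LV competition in a linearly
shrinking population comes arbitrarily close to this exponent. For small mean
differences and for rare rewards, it attains the limiting minimax error
probability as well. The rule stores only its selection probabilities and a
clock. On stationary two-level problems with a bounded log-likelihood ratio,
constant and decreasing steps need a factor of order $\log N$ more plays for
takeover.

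The margin and the number of plays must be known in advance, and near ties with
the best arm are not covered. The threshold $N_0$ supplied by the proof is very
large, and we have not tried to optimize it. The best schedule for a moderate
number of arms, and the cost of not knowing the margin, remain to be
determined.

\appendix

\section{Derivation of Lemma~\ref{lem:step}}
\label{app:step}

Put $\bar a=\sum_ja_jP_j\in[0,A]$ and
$Z=\sum_jz_j=\varphi(x)+a_I-\bar a$, so that $|Z|\le|\varphi(x)|+A\le2B$. The
increments in Eq.~(\ref{eq:rule}) sum to zero. For nonnegativity there are
three cases.
\begin{itemize}
\item If $P_i<Ab_t$, then $z_i\ge-AP_i$, so $P_i(t+1)\ge P_i(1-3Bb_t)\ge0$.
\item If $z_i\ge0$, then $P_i(t+1)\ge P_i(1-2Bb_t)\ge0$.
\item If $P_i\ge Ab_t$ and $z_i<0$, then $I=i$ and $Z<0$, so
$P_i(t+1)\ge P_i-Ab_t\ge0$.
\end{itemize}

Since $\E_tz_i=P_im_i$, we obtain Eq.~(\ref{eq:LV}). Together with
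Eq.~(\ref{eq:gap}), it gives $\E_t\xi\ge RP(1-P)$. Write $z=z_{i^*}$. Both
$|z|$ and $|Z-z|$ are at most $|\varphi(x)|+A$, and $\xi=(1-P)z-P(Z-z)$. Hence
$|\xi|\le|\varphi(x)|+A$, which completes the proof of Eq.~(\ref{eq:mom}). In
the same way, $\E_tZ^2\le2\sigma^2$.

Now let $P\ge Ab_t$, so that $z=\varphi(x)\one_{I=i^*}$. With $w=PZ$, we have
\begin{equation}
e^{-\xi}=(e^{-z}+w)+e^{-z}(e^w-1-w)+(e^{-z}-1)w.
\label{eq:split}
\end{equation}
The first term has mean
\begin{equation}
1-P\sum_jP_jJ_\varphi(f_j,f_{i^*})\le1-RP(1-P)+\tfrac12e^B\sigma^2P^2.
\end{equation}
Here we used $J_\varphi\ge R$ for $j\ne i^*$, and
$J_\varphi(f_{i^*},f_{i^*})=-\ave{e^{-\varphi}-1+\varphi}_{f_{i^*}}
\ge-e^B\sigma^2/2$.

The second term of Eq.~(\ref{eq:split}) is at most $e^{3B}P^2Z^2/2$, so its
mean is at most $e^{3B}\sigma^2P^2$. The third term vanishes unless $I=i^*$,
and then it equals
\begin{equation}
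P(e^{-\varphi}-1)(\varphi-\bar a)\le P(1-e^{-\varphi})\bar a
\le PA|\varphi|\le\tfrac12P(A^2+\varphi^2).
\end{equation}
Its mean is therefore at most $\sigma^2P^2/2$. Adding the three bounds gives
\begin{equation}
\E_te^{-\xi}\le1-RP+(R+2e^{3B}\sigma^2)P^2=1-RP(1-VP).
\end{equation}
Equation~(\ref{eq:exp}) follows from the convexity inequality
$e^{-u\xi}\le1-u+ue^{-\xi}$.

\section{Proof of Theorem~\ref{thm:nec}}
\label{app:nec}

Both parts use a reverse form of Eq.~(\ref{eq:exp}). Condition on the past,
take $u\ge0$, and let $y(x)$ be the value of $u\xi$ when the best arm is played
and returns $x$. By Eq.~(\ref{eq:rule}),
\begin{equation}
y=u(1-P)\varphi+\text{const}.
\label{eq:y}
\end{equation}
If the best arm also had distribution $f$, then $\xi$ would have mean zero by
Eq.~(\ref{eq:LV}). Hence $\E_t[u\xi\one_{I\ne i^*}]=-P\ave{y}_f$. Applying
$e^{-u\xi}\ge1-u\xi$ on the event $I\ne i^*$, we find
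\begin{equation}
\E_te^{-u\xi}\ge P\ave{e^{-y}}_{f^*}+1-P+P\ave{y}_f=1-PJ_y(f,f^*).
\label{eq:reverse}
\end{equation}

\textit{Part (a).} The bounded log-likelihood ratio ensures that $s$ exists and
that $0<K<\infty$. Put $G=\ave{\varphi}_{f^*}-\ave{\varphi}_f$.
Equations~(\ref{eq:DV}) and (\ref{eq:y}) give
\begin{equation}
J_y(f,f^*)=J_y(f_s,f^*)-(s-1)\big(\ave{y}_{f^*}-\ave{y}_f\big)
\le(s-1)[K-u(1-P)G].
\label{eq:K}
\end{equation}
For this part, define
\begin{equation}
\theta=\frac{\log N}N,\qquad
\alpha=\frac{\log[1/(2\theta)]}{cN\log N},\qquad
\lambda=\frac K{(1-\theta)\alpha}.
\end{equation}
Let $\tau$ be the first time at which $t=T$, or $P(t)\ge\theta$, or
$b_tG<\alpha$. Before $\tau$, the right side of Eq.~(\ref{eq:K}) is nonpositive
for $u=\lambda b_t$. By Eq.~(\ref{eq:reverse}), $e^{-\lambda P(t)}$ is a
submartingale up to $\tau$, and so
\begin{equation}
\E\big[1-e^{-\lambda P(\tau)}\big]\le1-e^{-\lambda/N}.
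\end{equation}

Suppose that $P(\tau)<\theta$. Because the steps do not increase, $b_tG<\alpha$
for $\tau\le t<T$. By Eq.~(\ref{eq:LV}), the conditional mean of $P(T)$ is then
at most $e^{\alpha T}P(\tau)\le P(\tau)/(2\theta)$. Thus, in every case, the
conditional probability that $P(T)>1/2$ is at most
\begin{equation}
\min\left\{1,\frac{P(\tau)}\theta\right\}
\le\frac{1-e^{-\lambda P(\tau)}}{1-e^{-\lambda\theta}},
\end{equation}
where we used Markov's inequality and the concavity of $1-e^{-\lambda P}$.
Taking expectations yields
\begin{equation}
\Pr[P(T)>1/2]\le\frac{1-e^{-\lambda/N}}{1-e^{-\lambda\theta}}.
\end{equation}
This proves (a), since $\lambda/N\to Kc$ and $\lambda\theta\to\infty$.

\textit{Part (b).} By Eq.~(\ref{eq:shift}),
\begin{equation}
\Psi(v):=\max_cJ_{v\varphi+c}(f,f^*)=vD-\log\ave{e^{-v\varphi}}_{f^*}.
\end{equation}
This function is strictly concave, satisfies $\Psi\le D$ by Eq.~(\ref{eq:DV}),
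and has $\Psi(1)=D$. For this part, put $\theta=N^{-1/2}$, $L=DT/N$, and
\begin{equation}
\Psi_\theta(u)=\max\Big\{0,\max_{(1-\theta)u\le v\le u}\Psi(v)\Big\}\in[0,D].
\end{equation}
Let $N$ be so large that $\theta\le1/2$ and $\theta D<1$. For $P<\theta$,
Eqs.~(\ref{eq:y}) and (\ref{eq:reverse}) give
\begin{equation}
\E_te^{-u\xi}\ge1-P\Psi_\theta(u)
\ge\exp\left[-\frac{P\Psi_\theta(u)}{1-\theta D}\right].
\end{equation}
Define a deterministic sequence backward in time by
\begin{equation}
\lambda_T=\frac L\theta,\qquad
\lambda_t=\lambda_{t+1}+\frac{\Psi_\theta(\lambda_{t+1}b_t)}{1-\theta D}.
\label{eq:back}
\end{equation}
Then $e^{-\lambda_tP(t)}$ is a submartingale until $P(t)$ first reaches
$\theta$ or more. If this happens by time $T$, its stopped value is at most
$e^{-\lambda_T\theta}=e^{-L}$. If it does not happen, takeover fails. Hence
\begin{equation}
e^{-\lambda_0/N}\le\Pr[\text{takeover fails}]+e^{-L}.
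\end{equation}
The hypothesis and $L\to\infty$ now give $\lambda_0\ge(1-o(1))DT$. Since
$\lambda_T=o(T)$, Eq.~(\ref{eq:back}) implies
\begin{equation}
\sum_{t<T}\big[D-\Psi_\theta(\lambda_{t+1}b_t)\big]=o(T),
\end{equation}
where every summand is nonnegative.

This has two consequences. First, $\lambda_{t+1}=D(T-t)+o(T)$ uniformly in $t$.
Second, $\Psi$ is bounded away from $D$ outside any neighborhood of $1$. Thus,
for each $\eta'>0$, all but $o(T)$ of the steps satisfy
$|\lambda_{t+1}b_t-1|\le\eta'$. Discarding the last $\eta'T$ plays and taking
$\eta'<\eta$ arbitrarily small proves (b).

\end{document}
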